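# Causal Tail Coefficients Leave at Most Two Heavy-tailed DAGs

Claude

*Autonomous unpublished manuscript*

**Abstract:** The matrix of causal tail coefficients is a rank-based summary used to order the nodes of a heavy-tailed linear directed acyclic graph (DAG) model. The edges are then found by other means, such as one conditional independence test per pair of nodes. We ask how many DAGs the matrix itself leaves open when the tail index is unknown. For positive coefficients the answer is at most two. One is a closure of the other, and a single test separates them. Unless the true DAG is closed, it is the smaller candidate, and the matrix also determines the tail index, although ranks discard the margins. For almost all coefficients of arbitrary sign, one- and two-sided causal tail coefficients together determine the DAG up to one edge, and that edge is unavoidable. For positive coefficients we also give an algorithm with a finite-sample guarantee that depends logarithmically on the number of nodes when ancestor sets are bounded.

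*Key words and phrases:* Causality, heavy-tailed data, identifiability, inverse M-matrices, tail index.

## 1. Introduction

In a linear structural causal model (SCM) with heavy-tailed errors, a large shock reaches the descendants of its source and no other node. Gnecco et al. (2021) turned this asymmetry into the causal tail coefficient matrix $\mathbf\Gamma$ and used it to learn a causal order. Since $\mathbf\Gamma$ depends only on bivariate copulas, it is unchanged when each variable is recorded on an unknown increasing scale.

An order is far from a graph: as many as $2^{(p-1)(p-2)/2}$ DAGs on $p$ nodes share the same ancestral relations. The TopHeat algorithm of Zhou et al. (2027) therefore has two steps. It reads the topological layers from $\mathbf\Gamma$, and then runs a conditional independence test (CIT) for every pair of nodes in different layers. The first step uses only whether an entry of $\mathbf\Gamma$ equals one. How much of the second step is already settled by the values of the other entries?

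We show that all but one binary decision is settled. The reason lies in the positivity of the coefficients, which in TopHeat serves to prevent cancellation. Our contribution has three parts.

First, Theorem 1 lists every DAG and tail index compatible with a given $\mathbf\Gamma$. There are at most two DAGs, and Proposition 2 says exactly when there is only one. The proof rests on an identity showing that, as the assumed tail index decreases, a missing edge appears at a rate given by a mutual information.

Second, Theorem 2 treats coefficients of either sign. There can then be arbitrarily many compatible DAGs. Using Ax's transcendence theorem, we show that almost every model is nevertheless identified up to one edge.

Third, Theorem 3 shows that the reconstruction for positive coefficients is stable under sampling error, for every tail index. It includes an estimator of the tail index that uses only ranks.

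Section 2 sets up the model, and Section 3 gives the identification results and the algorithm. Section 4 contains the finite-sample guarantee, Section 5 gives examples, and Section 6 concludes. All proofs are in the supplementary material below.

### 1.1 Related methods

The closest work is Routh and Bai (2026). For a class of models that includes linear ones, they show that $\mathbf\Gamma$ determines the ancestral order and the weights $w_{mj}$ defined in Section 2. If the tail index is known, the linear DAG follows from these weights by a matrix inversion. That index can be estimated from a margin, but only when the data are recorded on the scale on which the model is linear. We start from their recursion and determine what is identified without it.

Bücher and Krali (2026) prove joint asymptotic normality of the empirical matrix and construct confidence graphs for the ancestral relation. They also point out a difficulty with the limit theorem of Zhou et al. (2027), which we do not use. Jiang et al. (2025) learn edges through separation tests on extremes, and Engelke et al. (2025) use a pruning procedure. For max-linear models, Gissibl et al. (2018) study the DAGs that share a tail dependence matrix.

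On the algebraic side, entrywise powers $s\ge1$ preserve inverse M-matrices (Chen, 2007; Dellacherie et al., 2009), as they preserve renewal sequences (Kingman, 1996). This gives the nonnegativity in Proposition 1. What we need in addition is the exact zero pattern, and our proof yields both. Proposition 2 is an analogue for DAGs of Kendall's (1967) description of infinitely divisible renewal sequences.

## 2. Heavy-tailed DAG

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a DAG on $\mathcal V=\{1,\dots,p\}$ with parent sets $\mathrm{pa}_m$. Write $j\prec m$ if $j$ is an ancestor of $m$, and let $[j,m]=\{l:j\preceq l\preceq m\}$. All paths are directed. A *positive model* is
$$X_m=\sum_{j\in \mathrm{pa}_m}\beta_{mj}X_j+\varepsilon_m,\qquad P(\varepsilon_m>x)\sim c_mh(x)x^{-\theta}\quad(x\to\infty),\tag{2.1}$$
where $\beta_{mj},c_m,\theta>0$, the function $h$ is slowly varying, and the errors are independent with continuous distribution functions.

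Put $\mathbf B=(\beta_{mj})$ and $\mathbf\Pi=(\pi_{mj})=(\mathbf I-\mathbf B)^{-1}$. The weight of a path is the product of its coefficients, so the total effect $\pi_{mj}$ is the total weight of the paths from $j$ to $m$. With $F_m$ the distribution function of $X_m$, define
$$\Gamma_{jm}=\lim_{u\to1^-}E\{F_m(X_m)\mid F_j(X_j)>u\}.$$
Lemma 1 of Gnecco et al. (2021) states that
$$2\Gamma_{mj}-1=\sum_{l\preceq j}w_{ml},\qquad w_{ml}=\frac{c_l\pi_{ml}^\theta}{\sigma_m},\qquad \sigma_m=\sum_lc_l\pi_{ml}^\theta.\tag{2.2}$$
We call $(\mathcal H,\vartheta)$ *compatible* with $\mathbf\Gamma$ if some positive model with DAG $\mathcal H$ and tail index $\vartheta$ has this matrix.

Two constructions are used throughout. For a real matrix $\mathbf M$, let $\mathbf M^{[s]}$ replace each nonzero entry $x$ by $x^{[s]}=\mathrm{sgn}(x)|x|^s$. Set $\mathbf B(s)=\mathbf I-(\mathbf\Pi^{[s]})^{-1}$, and let $\mathcal G(s)$ be the graph of its nonzero entries. Thus $\mathcal G(1)=\mathcal G$. Expanding the inverse gives a sum over chains,
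$$\beta_{mj}(s)=\sum_{q\ge1}\ \sum_{j=l_0\prec\dots\prec l_q=m}(-1)^{q-1}\prod_{i=1}^q\pi^{[s]}_{l_il_{i-1}}.\tag{2.3}$$

Next, call $l$ a *bottleneck* of $(j,m)$ if $j\prec l\prec m$ and every path from $j$ to $m$ visits $l$. The *closure* $\overline{\mathcal G}=(\mathcal V,\overline{\mathcal E})$ has the edge $j\to m$ whenever $j\prec m$ and $(j,m)$ has no bottleneck. By Menger's theorem, it adds an edge to $\mathcal G$ wherever two paths with disjoint interiors join nonadjacent nodes. We call $\mathcal G$ *closed* if $\overline{\mathcal G}=\mathcal G$, and write $\delta(\mathcal G)=|\overline{\mathcal E}|-|\mathcal E|$. A *multitree*, meaning a DAG with at most one path between any two nodes, is closed.

## 3. One-test DAG learning algorithm

### 3.1 Reconstruction of the candidate graphs

**Lemma 1.** *In a positive model, $j\preceq m$ if and only if $\Gamma_{jm}=1$, and*
$$w_{mj}=2\Gamma_{mj}-1-\sum_{l\prec j}w_{ml},\qquad j\preceq m.\tag{3.1}$$
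*A pair $(\mathcal H,\vartheta)$ is compatible with $\mathbf\Gamma$ if and only if $\mathbf B(\theta/\vartheta)\ge0$ entrywise and $\mathcal H=\mathcal G(\theta/\vartheta)$.*

The recursion (3.1) is that of Routh and Bai (2026). Lemma 1 reduces our question to the signs along the curve $s\mapsto\mathbf B(s)$. Its entries are alternating sums of many exponentials, so one might expect many different graphs. The next identity is what prevents this.

**Lemma 2.** *Let $\mathbf B\ge0$, $j\prec m$ and $\beta_{mj}=0$. Draw a path from $j$ to $m$ with probability proportional to its weight. Let $V$ be the node following $j$, and $U$ the node preceding $m$. Then*
$$\beta_{mj}'(1)=\pi_{mj}\,\mathrm{MI}(U;V),$$
*where $\mathrm{MI}$ denotes mutual information.*

The derivative can vanish at an edge of the closure, as Example 3 shows. An induction over intervals nevertheless proves that all these edges appear at once and never disappear.

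**Proposition 1.** *If $\mathbf B\ge0$, then $\mathbf B(s)\ge0$ and $\mathcal G(s)=\overline{\mathcal G}$ for every $s>1$.*

**Theorem 1.** (Two candidates) *For every positive model there is $\theta^*\in[\theta,\infty]$ such that the pairs compatible with $\mathbf\Gamma$ are exactly the following:*

1. *$(\overline{\mathcal G},\vartheta)$ for every $0<\vartheta<\theta^*$;*
2. *if $\theta^*<\infty$, one further pair $(\mathcal G^*,\theta^*)$, where $\mathcal G^*$ is a proper subgraph of $\overline{\mathcal G}$.*

*In particular, if $\mathcal G$ is not closed, then $\mathcal G$ is the smaller compatible graph and $\theta$ is the largest compatible tail index.*

Theorem 1 requires neither sparsity nor generic coefficients. For the next statement, recall that causal minimality, also assumed by Zhou et al. (2027), requires each variable to depend on each of its parents given the other parents.

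**Corollary 1.** *Assume causal minimality and $\theta^*<\infty$. Let $j\to m$ be any edge of $\overline{\mathcal G}$ missing from $\mathcal G^*$, and let $\mathcal S$ be the set of other parents of $m$ in $\overline{\mathcal G}$. Then $\mathcal G=\mathcal G^*$ if $X_m\perp\!\!\!\perp X_j\mid\mathbf X_{\mathcal S}$, and $\mathcal G=\overline{\mathcal G}$ otherwise.*

No other summary of the limiting upper tail dependence can replace this test. The stable tail dependence function of (2.1) has the familiar form $\sum_l\max_m w_{ml}x_m$. By (2.2) and (3.1), it carries the same information as $\mathbf\Gamma$.

This has a consequence for the common practice of standardizing all margins to tail index 2 (see, e.g., Jiang et al., 2025). Suppose that the data follow (2.1) and $\mathcal G$ is not closed. If $\theta>2$, every positive model of index 2 with the right tail dependence has the graph $\overline{\mathcal G}$. If $\theta<2$, no such model exists. The choice of marginal scale therefore affects the graph.

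We can also say exactly when no test is needed.

**Proposition 2.** *In Theorem 1, $\theta^*=\infty$ if and only if every interval $[j,m]$ is totally ordered and, whenever it has at least three nodes,*
$$\pi_{mj}\,\pi_{m^-j^+}\ge\pi_{m^-j}\,\pi_{mj^+},\tag{3.2}$$
*where $j^+$ and $m^-$ are its second and penultimate nodes. This holds for every positive model on a multitree.*

### 3.2 Real-valued coefficients

A *signed model* allows any nonzero edge coefficients. As in Gnecco et al. (2021), we require $\pi_{mj}\neq0$ for $j\prec m$ and $P(\pm\varepsilon_m>x)\sim c_m^\pm h(x)x^{-\theta}$ with $c_m^\pm>0$. We supplement $\mathbf\Gamma$ by their two-sided coefficient
$$\Psi_{jm}=\lim_{u\to1^-}E\big\{|2F_m(X_m)-1|\ \big|\ |2F_j(X_j)-1|>u\big\}.$$
Compatibility now refers to signed models and to both matrices.

**Lemma 3.** *In a signed model, the pairs compatible with $(\mathbf\Gamma,\mathbf\Psi)$ are exactly $(\mathcal G(\theta/\vartheta),\vartheta)$ for $\vartheta>0$.*

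Every tail index is now compatible, and positivity no longer singles one out. Sparsity takes its place. Consider the following rule: form the union of all compatible graphs; if exactly one compatible pair has a graph lacking two or more edges of the union, return that pair; otherwise return the union.

**Theorem 2.** (Generic identification) *Fix a DAG $\mathcal G$. Outside a Lebesgue null set of coefficient vectors in $\mathbb R^{\mathcal E}$, the following hold.*

1. *For all positive $s\ne1$ simultaneously, $\mathcal G(s)$ is $\overline{\mathcal G}$ with at most one edge removed.*
2. *The rule returns $(\mathcal G,\theta)$ if $\delta(\mathcal G)\ge2$, returns $\mathcal G$ if $\delta(\mathcal G)=0$, and returns $\mathcal G$ with one extra edge if $\delta(\mathcal G)=1$.*

*The exception is unavoidable. If $\delta(\mathcal G)=1$ and the $c_m^\pm$ are fixed, no function of $(\mathbf\Gamma,\mathbf\Psi)$ returns the true graph for almost all positive coefficients and tail indices on both $\mathcal G$ and $\overline{\mathcal G}$.*

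The first statement says that a wrong tail index can erase one edge, but never two at once. A parameter count does not prove this, because when $\delta(\mathcal G)$ is large the entries of $\mathbf B(s)$ far outnumber the free parameters. Statements 1 and 2 also hold within positive models using $\mathbf\Gamma$ alone. Thus, for almost all positive coefficients, omitting the test of Corollary 1 costs at most one false edge.

### 3.3 PowerScan

We return to positive models. Given $n$ independent observations and $1\le k<n$, let
$$\widehat\Gamma_{jm}=\frac1k\sum_{i=1}^n\widehat F_m(X_{im})\mathbf 1\{X_{ij}>X_{(n-k),j}\},\qquad j\ne m,$$
and $\widehat\Gamma_{mm}=1$. Here $\widehat F_m$ is the empirical distribution function and $X_{(n-k),j}$ is an order statistic. This is the matrix used by TopHeat.

**Algorithm 1: PowerScan**

*Input:* $\widehat{\mathbf\Gamma}$, a tolerance $\tau>0$, and a range $[\theta_0,\theta_1]\subset(0,\infty)$ for the tail index.

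1. For $j\neq m$, declare $j\prec m$ if $\widehat\Gamma_{jm}\ge1-\tau$.
2. Compute $\widehat w_{mj}$ by (3.1). Set $\widehat R_{mj}=\widehat w_{mj}/\widehat w_{jj}$ for $j\preceq m$, and $\widehat R_{mj}=0$ otherwise.
3. Let $\widehat{\mathcal G}_1$ contain $j\to m$ if $j\prec m$ and $\widehat R_{mj}>\widehat R_{ml}\widehat R_{lj}+\tau$ for all $j\prec l\prec m$.
4. Say that $\vartheta$ *passes* if every entry of $\widehat{\mathbf B}_\vartheta=\mathbf I-(\widehat{\mathbf R}^{[1/\vartheta]})^{-1}$ is at least $-\tau$. Bisect $[\theta_0,\theta_1]$, keeping the upper half when the midpoint passes and the lower half otherwise, until the length is at most $\tau$. Let $\widehat\theta$ be the final left endpoint.
5. Let $\widehat{\mathcal G}_0$ consist of the edges of $\widehat{\mathcal G}_1$ whose entries in $\widehat{\mathbf B}_{\widehat\theta}$ exceed $\sqrt\tau$.
6. If $\widehat{\mathcal G}_0=\widehat{\mathcal G}_1$, return this graph. Otherwise take one edge $j\to m$ on which they differ, and test whether $X_m$ and $X_j$ are independent given the other parents of $m$ in $\widehat{\mathcal G}_1$. Return $\widehat{\mathcal G}_1$ if independence is rejected, and $\widehat{\mathcal G}_0$ if not.

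The algorithm reports failure if a step is undefined. If every node has at most $a$ ancestors, counting itself, Steps 1–5 take $O\{p^2+pa^2\log(1/\tau)\}$ operations.

## 4. Theoretical Guarantees

Rescale the variables so that $\sigma_m=1$ for all $m$. This changes neither the ranks nor the graph.

**Assumption 1.** *We have $\theta\in[\theta_0,\theta_1]$. For some $K\ge2$, we have $w_{mj}\ge1/K$ whenever $j\preceq m$ and $\beta_{mj}\ge1/K$ on every edge, and each node is the largest element of at most $K$ chains of $\prec$.*

**Assumption 2.** *There are $A\ge1$ and $\rho>0$ such that, for all $m$ and $x\ge1$, the variables $\xi_m=c_m^{-1/\theta}\varepsilon_m$ satisfy*
$$P(|\xi_m|>x)\le Ax^{-\theta},\qquad |x^\theta P(\xi_m>x)-1|\le Ax^{-\rho}.$$

In a DAG with $T$ layers, the number of chains in Assumption 1 is at most $\min(2^a,a^{T-1})$. Suppose that the original coefficients and tail constants are bounded away from zero and infinity. Then $K$ can be taken bounded if $a$ is bounded, and polynomial in $p$ if $T$ is bounded. Assumption 2 covers Pareto, Fréchet, Student and Cauchy errors. Put
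$$\gamma=\min\Big\{\frac1{1+2\theta},\frac\rho\theta\Big\},\qquad r_n=\sqrt{\frac{\log(pn)}k}+\Big(\frac kn\Big)^\gamma.$$

**Theorem 3.** (Graph recovery) *There is $C$, depending only on $(\theta_0,\theta_1,A,\rho)$, with the following property. Suppose that Assumptions 1–2 hold and $K^Cr_n\le\tau\le K^{-C}$. Then, with probability at least $1-1/n$:*

1. *$\widehat{\mathcal G}_1=\overline{\mathcal G}$;*
2. *if $\mathcal G$ is not closed, then $\widehat{\mathcal G}_0=\mathcal G$ and $|\widehat\theta-\theta|\le K^C\tau$;*
3. *if $\mathcal G$ is a multitree, PowerScan returns $\mathcal G$ without a test;*
4. *for any $\mathcal G$, under causal minimality, PowerScan returns $\mathcal G$ unless its single test errs.*

For bounded $K$, $k\asymp n^{2\gamma/(1+2\gamma)}$ and large $n$, a suitable $\tau$ exists whenever $\log p=o(k)$. Dense graphs of bounded depth are covered when $p$ is a sufficiently small power of $n$. By comparison, the guarantee stated for TopHeat requires $\theta>2$ and $p=O(\sqrt n)$. It does not restrict the number of chains, so the two sets of assumptions are not nested. We do not claim that the rate $r_n$ is optimal, and we do not analyse a particular test for Step 6.

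## 5. Worked Examples

The following are exact calculations; no simulations are reported.

**Example 1.** The hub graph, and the preferential attachment graph with one edge per new node, are multitrees. These are the first two simulation designs of Zhou et al. (2027). In the linear model on either design, $\mathbf\Gamma$ identifies the graph among all positive models.

**Example 2.** Take the diamond $1\to2\to4$, $1\to3\to4$ with unit coefficients and standard Cauchy errors. Then
$$\Gamma_{21}=\Gamma_{31}=\Gamma_{23}=\Gamma_{32}=\tfrac34,\qquad\Gamma_{41}=\tfrac7{10},\qquad\Gamma_{42}=\Gamma_{43}=\tfrac45,$$
and the other entries equal one. Here $\beta_{41}(s)=2^s-2$. Adding $1\to4$ with coefficient 2 and changing the tail index to $1/2$ gives the same matrix. Tail index 2 would require the negative coefficient $\sqrt2-2$.

**Example 3.** Take $T\ge3$ layers of two nodes, with all edges between consecutive layers and unit coefficients. For nodes $d\ge1$ layers apart, $\pi_{mj}=2^{d-1}$, and (2.3) gives $\beta_{mj}(s)=(2^s-2)^{d-1}$. The two candidates have $2p-4$ and $p(p-2)/2$ edges, and no graph between them is compatible.

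**Example 4.** Take $q$ disjoint copies of the diamond, and add $1\to4$ with coefficient $i$ in the $i$th copy. This coefficient becomes $(2+i)^s-2$, which vanishes at a different $s$ in each copy. Hence $q+1$ graphs are compatible among signed models, and positivity cannot be dropped from Theorem 1.

## 6. Conclusion

With positive coefficients, causal tail coefficients determine a heavy-tailed DAG up to a choice between two graphs, and one CIT makes that choice. With generic coefficients of either sign, the ambiguity is at most one edge. A finite-sample theory for signed models and the corresponding classification with hidden variables remain open.

## Supplementary Material

### S1. Two graph lemmas

Paths between nodes of $[j,m]$ stay inside $[j,m]$. Consequently, restriction to an interval commutes with taking closures and with all the matrix operations above.

**Lemma S1.** *Let $j\prec l\prec m$.*

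(a) *If $\mathbf B\ge0$, then $\pi_{mj}\ge\pi_{ml}\pi_{lj}$, with equality exactly when $l$ is a bottleneck of $(j,m)$.*

(b) *For coefficients of any sign, if $l$ is a bottleneck of $(j,m)$, then $\beta_{mj}(s)=0$ for all $s$. Hence $\mathcal G(s)\subseteq\overline{\mathcal G}$.*

(c) *The graphs $\mathcal G$ and $\overline{\mathcal G}$ have the same order and the same bottlenecks.*

*Proof.* Part (a), which is Proposition 1 of Krali (2025), holds because $\pi_{ml}\pi_{lj}$ is the total weight of the paths through $l$.

For (b), every node of $[j,m]$ lies on a path from $j$ to $m$, and so is comparable with $l$. If $j\preceq v\prec l\prec u\preceq m$, then $l$ is a bottleneck of $(v,u)$, since a path from $v$ to $u$ avoiding $l$ would extend to one from $j$ to $m$. Thus $\pi_{uv}=\pi_{ul}\pi_{lv}$. Inserting or deleting $l$ therefore pairs the terms of (2.3) into cancelling pairs.

For (c), the orders clearly agree. A path of $\overline{\mathcal G}$ avoiding $l$ can be replaced, edge by edge, by a path of $\mathcal G$ avoiding $l$. The converse follows from $\mathcal E\subseteq\overline{\mathcal E}$. ∎

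**Lemma S2.** *Let $(j,m)\in\overline{\mathcal E}\setminus\mathcal E$, and let $\mathcal H$ be the restriction of $\overline{\mathcal G}$ to $[j,m]$ with $j\to m$ removed. In $\mathcal H$ there are a child $v$ of $j$ and a parent $u$ of $m$ such that $v\not\preceq u$.*

*Proof.* Suppose not, and let $v$ be a $\prec$-maximal child of $j$ in $\mathcal H$. Some path of $\mathcal G$ from $j$ to $m$ avoids $v$. Its penultimate node is a parent of $m$ in $\mathcal H$, so it is a strict descendant of $v$. We may therefore choose a minimal node $x$ with $v\prec x\prec m$ that can be reached from $j$ in $\mathcal G$ while avoiding $v$.

A bottleneck $y$ of $(j,x)$ would differ from $v$ and be reachable while avoiding $v$. By Lemma S1(c), it would also lie on a path of $\overline{\mathcal G}$ from $j$ to $x$ that begins with $j\to v$. Then $v\prec y\prec x$, contradicting minimality. Hence $x$ is a child of $j$ in $\mathcal H$, contradicting the choice of $v$. ∎

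For any positive weights on $\mathcal H$, these nodes satisfy $P(U=u,V=v)=0$ in the notation of Lemma 2. The data processing inequality for relative entropy then gives
$$\mathrm{MI}(U;V)\ge-\log\{1-P(U=u)P(V=v)\}\ge P(U=u)P(V=v)>0.\tag{S.1}$$

### S2. Proofs for Section 3.1

*Proof of Lemma 1.* The weights $w_{jl}$ are positive exactly for $l\preceq j$, and they sum to one. The first two claims thus follow from (2.2). In particular, $\mathbf\Gamma$ determines
$$R_{mj}:=w_{mj}/w_{jj}=\pi_{mj}^\theta\,\sigma_j/\sigma_m.\tag{S.2}$$
Put $s=\theta/\vartheta$. By (S.2), a model with index $\vartheta$ and the same $\mathbf\Gamma$ has total effects $\mathbf D\mathbf\Pi^{[s]}\mathbf D^{-1}$ for a positive diagonal matrix $\mathbf D$. Its coefficient matrix is $\mathbf D\mathbf B(s)\mathbf D^{-1}$, which proves necessity. Conversely, if $\mathbf B(s)\ge0$, a model with coefficients $\mathbf B(s)$, index $\vartheta$ and the same $c_m$ has the same weights $w_{mj}$. ∎

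*Proof of Lemma 2.* Differentiating the inverse gives $\mathbf B'(1)=(\mathbf I-\mathbf B)\mathbf L(\mathbf I-\mathbf B)$, where $L_{uv}=\pi_{uv}\log\pi_{uv}$ and $0\log0=0$. Since every path from $j$ to $m$ has at least two edges,
$$P(U=u,V=v)=\frac{\beta_{mu}\pi_{uv}\beta_{vj}}{\pi_{mj}},\quad P(U=u)=\frac{\beta_{mu}\pi_{uj}}{\pi_{mj}},\quad P(V=v)=\frac{\pi_{mv}\beta_{vj}}{\pi_{mj}}.$$
Consequently,
$$\begin{aligned}\beta_{mj}'(1)&=L_{mj}-\sum_u\beta_{mu}L_{uj}-\sum_vL_{mv}\beta_{vj}+\sum_{u,v}\beta_{mu}L_{uv}\beta_{vj}\\&=\pi_{mj}\,E\log\frac{\pi_{mj}\pi_{UV}}{\pi_{Uj}\pi_{mV}}.\end{aligned}$$
The last fraction is the joint probability of $(U,V)$ divided by the product of its marginals. ∎

*Proof of Proposition 1.* By Lemma S1(b), it suffices to show that $\beta_{mj}(s)>0$ for $(j,m)\in\overline{\mathcal E}$ and $s>1$. We use induction on the size of $[j,m]$. For two nodes, $\beta_{mj}(s)=\pi_{mj}^s>0$.

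Otherwise, restrict all matrices to $[j,m]$ and put $g(s)=\pi_{mj}^s-\beta_{mj}(s)$. For $s\ge1$, let $\mathbf A_s$ be $\mathbf B(s)$ with its $(m,j)$ entry set to zero. By induction, $\mathbf A_s\ge0$. Its graph is $\mathcal G$ without $j\to m$ when $s=1$, and $\overline{\mathcal G}$ without $j\to m$ when $s>1$.

The deleted entry contributes only to the one-edge path from $j$ to $m$. Hence $(\mathbf I-\mathbf A_s)^{-1}$ is $\mathbf\Pi^{[s]}$ with its $(m,j)$ entry replaced by $g(s)$. Also $g(s)>0$, because $\mathcal G$ has a path from $j$ to $m$ through a third node.

Raise the entries of $(\mathbf I-\mathbf A_s)^{-1}$ to the power $r$. The terms of (2.3) with $q\ge2$ do not involve the $(m,j)$ entry, so the resulting $(m,j)$ coefficient is $g(s)^r-g(rs)$. Lemma 2, applied to $\mathbf A_s$, now gives
$$g(s)\log g(s)-sg'(s)=g(s)\,\mathrm{MI}_s,$$
where $\mathrm{MI}_s$ is the mutual information under the weights $\mathbf A_s$. Equivalently,
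$$\frac{d}{ds}\,\frac{\log g(s)}s=-\frac{\mathrm{MI}_s}{s^2}\le0.$$
Therefore $g(s)^{1/s}\le g(1)\le\pi_{mj}$ for $s>1$. If $(j,m)\in\mathcal E$, the second inequality is strict. If not, (S.1) gives $\mathrm{MI}_s>0$ for all $s>1$, so the first is strict. In both cases $\beta_{mj}(s)>0$. ∎

*Proof of Theorem 1.* The set $\mathcal J=\{s>0:\mathbf B(s)\ge0\}$ contains 1 and is closed in $(0,\infty)$. Let $s_0\in\mathcal J$. Entrywise powers preserve both the support of $\mathbf\Pi$ and the equalities and strict inequalities in Lemma S1(a). Hence $\mathcal G(s_0)$ has closure $\overline{\mathcal G}$. Proposition 1, applied to $\mathbf B(s_0)$, shows that $s\in\mathcal J$ and $\mathcal G(s)=\overline{\mathcal G}$ for all $s>s_0$.

Put $s_*=\inf\mathcal J$ and $\theta^*=\theta/s_*$. We have shown that every $s>s_*$ lies in $\mathcal J$ and gives $\overline{\mathcal G}$. If $s_*>0$, then $s_*\in\mathcal J$. Moreover $\mathcal G(s_*)\ne\overline{\mathcal G}$, since otherwise continuity and Lemma S1(b) would put smaller values in $\mathcal J$. Lemma 1 completes the proof, with $\mathcal G^*=\mathcal G(s_*)$. ∎

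*Proof of Corollary 1.* If $\mathcal G=\mathcal G^*$, then $\mathcal S$ contains $\mathrm{pa}_m$, and $\mathcal S\cup\{j\}$ consists of ancestors of $m$. Conditional independence follows from (2.1). If $\mathcal G=\overline{\mathcal G}$, then $j\in\mathrm{pa}_m$ and $\mathcal S=\mathrm{pa}_m\setminus\{j\}$, so minimality gives dependence. ∎

*Proof of Proposition 2.* Suppose that $\theta^*=\infty$. Then $\mathbf B(0)\ge0$ by continuity. This matrix has integer entries, and $\{\mathbf I-\mathbf B(0)\}^{-1}$ is the zero–one matrix of $\preceq$. Thus $\mathbf B(0)$ is the adjacency matrix of a graph with exactly one path from $j$ to $m$ whenever $j\prec m$. That path must visit all of $[j,m]$, so the interval is totally ordered.

If the interval has at least three nodes, then $\beta_{mj}(0)=0$ and hence $\beta'_{mj}(0)\ge0$. Differentiating the inverse as in Lemma 2 gives
$$\beta'_{mj}(0)=\log\pi_{mj}-\log\pi_{m^-j}-\log\pi_{mj^+}+\log\pi_{m^-j^+},$$
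which proves (3.2).

Conversely, label an interval $0\prec1\prec\dots\prec q$. After a positive diagonal conjugation, we may assume $\pi_{i+1,i}=1$. For $b\ge a+2$, put $\lambda_{ab}=\pi_{ba}\pi_{b-1,a+1}/(\pi_{b-1,a}\pi_{b,a+1})\ge1$. Induction on $b-a$ gives
$$\pi_{ba}^s=\prod_{[a',b']\subseteq[a,b],\ b'\ge a'+2}\{1+(\lambda_{a'b'}^s-1)\}.$$
Expand this as a sum of nonnegative terms indexed by families of subintervals. For $a<b$, let $C_{ba}$ be the sum over the families in which each of $a+1,\dots,b-1$ is interior to some member. Splitting a general family at the points interior to no member gives $\mathbf\Pi^{[s]}=\sum_{i\ge0}\mathbf C^i$. Thus $\mathbf B(s)=\mathbf C\ge0$ for all $s>0$.

In a multitree, each interval is a single path, and (3.2) is an equality. ∎

### S3. Proofs for Section 3.2

*Proof of Lemma 3.* Put $S_{ml}=\mathrm{sgn}(\pi_{ml})$. For $l\preceq m$, let $w^\pm_{ml}=c_l^{\pm S_{ml}}|\pi_{ml}|^\theta/\sigma_m^\pm$, where the superscript selects $c_l^+$ or $c_l^-$ and $\sigma_m^\pm$ makes the weights sum to one. Set $w^\pm_{ml}=0$ otherwise. Then
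$$2\Psi_{mj}-1=\frac12\sum_{l\preceq j}(w_{ml}^++w_{ml}^-),\qquad2\Gamma_{mj}-1=\sum_{l\preceq j}w_{ml}^+S_{ml}S_{jl}.\tag{S.3}$$
The first formula is Lemma 2 of Gnecco et al. (2021).

For the second, fix $0<\eta<1/p$. We have $\mathbf 1\{X_m>x\}=\sum_l\mathbf 1\{\pi_{ml}\varepsilon_l>x\}$ unless two of the $|\pi_{ml}\varepsilon_l|$ exceed $\eta x$, or some $|\pi_{ml}\varepsilon_l-x|\le p\eta x$. Letting $x\to\infty$ and then $\eta\to0$ shows that the two sides differ by $o\{h(x)x^{-\theta}\}$ in $L^1$. Given $\pi_{ml}\varepsilon_l>x$, the variable $2F_j(X_j)-1$ tends to $S_{ml}S_{jl}$ in probability if $l\preceq j$, and has mean zero otherwise. This proves (S.3).

As in Lemma 1, $\mathbf\Psi$ determines the order and the sums $w^+_{mj}+w^-_{mj}$. The second formula then determines $w_{mj}^+S_{mj}$, by induction on $m$ and, within each row, on $j$. We thus recover
$$S_{mj}\Big(\frac{w^+_{mj}w^-_{mj}}{w^+_{jj}w^-_{jj}}\Big)^{1/2}=\pi_{mj}^{[\theta]}\Big(\frac{\sigma_j^+\sigma_j^-}{\sigma_m^+\sigma_m^-}\Big)^{1/2}.$$
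Necessity follows as from (S.2). Conversely, a model with coefficients $\mathbf B(\theta/\vartheta)$, index $\vartheta$ and the same $c_m^\pm$ has the same order, signs and weights. ∎

We use the following theorem of Ax (1971). *If $f_1,\dots,f_r\in\mathbb C[[t_1,\dots,t_d]]$ are linearly independent over $\mathbb Q$ modulo constants, then*
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(f_1,\dots,f_r,e^{f_1},\dots,e^{f_r})\ge r+\operatorname{rank}(\partial f_i/\partial t_l).\tag{S.4}$$

*Proof of Theorem 2.* Put $d=|\mathcal E|$ and $N=|\overline{\mathcal E}|$, and let $x\in\mathbb R^d$ be the coefficient vector. For $e=(j,m)\in\overline{\mathcal E}$, write $\pi_e(x)=\pi_{mj}$ and $\beta_e(x,s)=\beta_{mj}(s)$.

Splitting at bottlenecks writes every total effect as a product of the $\pi_e$. Hence (2.3) takes the form
$$\beta_e(x,s)=z_e-Q_e(z),\qquad z_e=\pi_e^{[s]},\tag{S.5}$$
where the polynomial $Q_e$ involves only edges with strictly smaller intervals. This triangular system has a polynomial inverse. Below, $O$ denotes an open ball in $\mathbb R^d$ on which no $\pi_e$ vanishes.

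*Step 1: the $\pi_e$ are irreducible and pairwise nonproportional.* The monomials of $\pi_{mj}$ are the paths from $j$ to $m$, which proves nonproportionality. Suppose that $\pi_{mj}=fg$ with nonconstant factors. Since $\pi_{mj}$ is multilinear, $f$ and $g$ use disjoint sets of edge variables, and every product of a monomial of $f$ and a monomial of $g$ is a path. Two edges with a common tail, or with a common head, lie on no common path, and so belong to the same factor.

Say that the edges leaving $j$ belong to $f$. Take a path using an edge of $g$, and let $l$ be the tail of its first such edge. The edges entering $l$ belong to $f$, and those leaving $l$ belong to $g$. If another path avoided $l$, its $g$-part together with the $f$-part of the first path would enter $l\neq m$ and never leave. So $l$ is a bottleneck, and $(j,m)\notin\overline{\mathcal E}$.

*Step 2: for fixed positive $s\ne1$, no $\beta_e(\cdot,s)$ vanishes identically on $O$.* Suppose otherwise. For a chain $c$ in (2.3), let $\pi_c$ be the product of its total effects. This is the total weight of the paths visiting all its nodes.

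The set $\{x\in\mathbb C^d:\prod_f\pi_f(x)\ne0\}$ is connected. Continue the functions $\log|\pi_c|$ analytically within this set, from $O$ to the positive orthant. There they become $\log\pi_c$ plus constants. We obtain
$$\sum_c\mu_c\,\pi_c(x)^s=0$$
with nonzero complex constants $\mu_c$. This holds on the positive orthant, and on its closure by continuity.

If $e\in\mathcal E$, set all other coefficients to zero. Only one term survives, a contradiction. If $e\notin\mathcal E$, keep only two paths with disjoint interiors joining its endpoints, with weights $a$ and $b$. Then $\pi_c=a+b$ for the two-node chain, and $\pi_c$ is $a$, $b$ or $0$ for every other chain. Thus $(a+b)^s=\mu a^s+\nu b^s$ for all $a,b\ge0$. This forces $\mu=\nu=1$ and then $s=1$.

*Step 3: there is no nonconstant analytic $s:O\to(0,\infty)$ for which two of the functions $\beta_e(x,s(x))$ vanish identically.* Put $y_e=\log|\pi_e|$, and expand all functions in power series at a point of $O$. By Step 1 and unique factorization, the $y_e$ are linearly independent over $\mathbb Q$ modulo constants.

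Equation (S.5) with $s=1$ expresses $x$ as a polynomial in the $e^{y_e}=\pm\pi_e$. Hence $\mathbb C(e^y)=\mathbb C(x)$, and the Jacobian of $y$ has rank $d$. By (S.4), $\operatorname{trdeg}\mathbb C(y,x)\ge N+d$, so the $y_e$ are algebraically independent.

Suppose that such a function $s$ exists. Then $z_e=\pm e^{sy_e}$, and the invertibility of (S.5) gives $\operatorname{trdeg}\mathbb C(z)\le N-2$. If the $2N$ functions $y_e$ and $sy_e$ are linearly independent over $\mathbb Q$ modulo constants, (S.4) gives
$$2N+d\le\operatorname{trdeg}\mathbb C(y,s,x,z)\le N+1+d+(N-2),$$
which is false.

Otherwise $s\,(a\cdot y)=b\cdot y+\kappa$ for rational vectors $a\ne0$ and $b$ and a constant $\kappa$. In particular $s\in\mathbb C(y)$. Any second relation $(a',b',\kappa')$ gives the polynomial identity
$$(b\cdot y+\kappa)(a'\cdot y)=(b'\cdot y+\kappa')(a\cdot y).$$
Since $s$ is nonconstant, $a\cdot y$ does not divide $b\cdot y+\kappa$. It therefore divides $a'\cdot y$, and the second relation is a multiple of the first. Deleting one function $sy_e$ with $a_e\ne0$ leaves $2N-1$ independent functions. Now (S.4) gives
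$$2N-1+d\le\operatorname{trdeg}\mathbb C(y,x,z)\le N+d+(N-2),$$
which is again false.

*Step 4: statements 1 and 2.* Discard all $x$ at which some $\pi_e(x)$ or some $\beta_e(x,2)$ vanishes. By Step 2 and analyticity, this is a null set. For the remaining $x$, we have $\mathcal G(2)=\overline{\mathcal G}$, and every zero of $\beta_e(x,\cdot)$ has finite order. Such a zero is a simple zero of $\partial_s^i\beta_e(x,\cdot)$ for some $i\ge0$.

By the implicit function theorem, the zeros with $s\ne1$ are therefore covered by countably many graphs of analytic functions $s:O\to(0,\infty)\setminus\{1\}$. By Steps 2 and 3, two of the $\beta_e$ cannot both vanish identically on such a graph. They thus vanish together only for a null set of $x$. A countable union proves statement 1. Statement 2 follows from Lemma 3, because the union of the compatible graphs is $\overline{\mathcal G}$.

*Step 5: sharpness.* Let $\overline{\mathcal E}\setminus\mathcal E=\{e\}$ and let $x$ be positive. The map $(x,\theta,s)\mapsto(\mathbf B(s),\theta/s)$ is between spaces of dimension $N+1$. At $s=1$ its Jacobian is nonsingular, since $\mathbf B(1)=(x,0)$ and $\partial_s\beta_e>0$ by Lemma 2 and (S.1). It is therefore a diffeomorphism on some open set with $s>1$.

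By Proposition 1, it sends each positive model $(x,\theta)$ on $\mathcal G$ to a positive model on $\overline{\mathcal G}$, and the two have the same $(\mathbf\Gamma,\mathbf\Psi)$. A rule that is almost everywhere correct on both graphs would return both at almost every point of that open set. ∎

### S4. Proof of Theorem 3

Write $u\lesssim v$, or $v\gtrsim u$, if $u\le K^{C'}v$ for some $C'$ depending only on $(\theta_0,\theta_1,A,\rho)$. Only finitely many such bounds occur. We take $C$ so large that every quantity $\lesssim r_n$ is at most $\tau$, every quantity $\lesssim\tau$ is below $\sqrt\tau$, and every quantity $\gtrsim1$ exceeds $2\sqrt\tau$. Bounds on matrices are entrywise unless stated otherwise.

*Step 1: bias.* Put $t=k/n$, $x=t^{-1/\theta}$ and $y=xt^{1/(1+2\theta)}$. We may assume $x\ge2$ and $Ky\le x/2$. Write $X_j=\sum_{l\preceq j}a_{jl}\xi_l$, where $a_{jl}=w_{jl}^{1/\theta}\in[K^{-1/\theta},1]$. The sum has at most $K$ terms. We have
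$$\mathbf 1\{X_j>x\}=\sum_{l\preceq j}\mathbf 1\{a_{jl}\xi_l>x\}$$
unless two of these $|\xi_l|$ exceed $y$, or some $|a_{jl}\xi_l-x|\le Ky$. By Assumption 2, these exceptions have probability
$$\lesssim y^{-2\theta}+t(y/x+x^{-\rho})\lesssim t^{1+\gamma}.$$
Also $|P(a_{jl}\xi_l>x)-tw_{jl}|\lesssim t^{1+\gamma}$. It follows that the nested events $\{X_j>x\}$ and $\{F_j(X_j)>1-t\}$ differ by an event of probability $\lesssim t^{1+\gamma}$.

Given $a_{jl}\xi_l>x$, the mean of $F_m(X_m)$ is $1/2$ if $l\not\preceq m$. If $l\preceq m$, let $X_m'$ be an independent copy of $X_m$. The conditional mean then falls short of one by at most
$$P\Big(X_m'-\sum_{l'\ne l}a_{ml'}\xi_{l'}>a_{ml}x\Big)\lesssim t.$$
By (2.2), $\Gamma_{jm}(t)=E\{F_m(X_m)\mid F_j(X_j)>1-t\}$ satisfies $|\Gamma_{jm}(t)-\Gamma_{jm}|\lesssim t^\gamma$.

*Step 2: sampling error.* Put $u=3\{\log(pn)/k\}^{1/2}\le1$ and $J_{ij}=\mathbf 1\{F_j(X_{ij})>1-t\}$. The set $\{i:J_{ij}=1\}$ and the set of the $k$ largest observations of $X_j$ are nested. Hence
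$$|\widehat\Gamma_{jm}-\Gamma_{jm}(t)|\le\|\widehat F_m-F_m\|_\infty+\Big|\frac1k\sum_iJ_{ij}-1\Big|+\Big|\frac1k\sum_iF_m(X_{im})J_{ij}-\Gamma_{jm}(t)\Big|.$$
Both sums have independent terms in $[0,1]$ and variance at most $k$. By the Dvoretzky–Kiefer–Wolfowitz and Bernstein inequalities, each of the three terms exceeds $u$ with probability at most $2e^{-ku^2/3}=2(pn)^{-3}$. A union bound gives $|\widehat{\mathbf\Gamma}-\mathbf\Gamma|\lesssim r_n$ with probability at least $1-1/n$. We work on this event from now on.

*Step 3: perturbation.* If $j\not\preceq m$, then $\Gamma_{jm}\le1-w_{jj}/2\le1-1/(2K)$. The algorithm thus finds the correct order. Unrolling (3.1) gives one term per chain, so $|\widehat w_{mj}-w_{mj}|\lesssim r_n$ and $|\widehat{\mathbf R}-\mathbf R|\lesssim r_n$.

By (S.2), $\mathbf R=\mathbf\Pi^{[\theta]}$. Its nonzero entries lie in $[1/K,1]$, because $R_{mj}\ge w_{mj}$ and Lemma S1(a) gives $\sigma_m\ge\pi_{mj}^\theta\sigma_j$.

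Let $\mathbf M$ and $\widetilde{\mathbf M}$ have unit diagonal and be supported on $\preceq$, with $0\le\mathbf M\le1$ and $|\widetilde{\mathbf M}-\mathbf M|\le\epsilon\le1/K$. The chain expansion of the inverse gives
$$|\widetilde{\mathbf M}^{-1}-\mathbf M^{-1}|\le K\{(1+\epsilon)^K-1\}\le2K^2\epsilon.\tag{S.6}$$
Consequently,
$$|\widehat{\mathbf B}_\vartheta-\mathbf B(\theta/\vartheta)|\le\tau\qquad\text{for all }\vartheta\in[\theta_0,\theta_1].\tag{S.7}$$
Since the chain products in (2.3) lie in $(0,1]$, we also have $|\mathbf B'(s)|+|\mathbf B''(s)|\lesssim1$ for $s\ge\theta_0/(2\theta_1)$.

*Step 4: the closure.* Let $j\prec l\prec m$. If $l$ is a bottleneck, then $R_{mj}=R_{ml}R_{lj}$. Otherwise, a path avoiding $l$ has an edge $v\to v'$ that jumps over $l$ in a fixed topological order. Every path using this edge avoids $l$. Thus
$$\pi_{mj}-\pi_{ml}\pi_{lj}\ge\pi_{mv'}\beta_{v'v}\pi_{vj}\gtrsim1,$$
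and the mean value theorem gives $R_{mj}-R_{ml}R_{lj}\gtrsim1$. This proves statement 1.

*Step 5: the tail index.* By Proposition 1 and (S.7), every $\vartheta\in[\theta_0,\theta]$ passes. During the bisection, the left endpoint therefore passes and the right endpoint is at least $\theta$. Hence $\widehat\theta\ge\theta-\tau$, and $\mathbf B(\widehat s)\ge-2\tau$ for $\widehat s=\theta/\widehat\theta$.

Suppose that $\mathcal G$ is not closed, and choose $(j,m)\in\overline{\mathcal E}\setminus\mathcal E$ with a smallest interval. On this interval, $\mathcal G$ is the graph $\mathcal H$ of Lemma S2. With $u$ and $v$ now denoting the nodes of that lemma, Lemma 2 and (S.1) give
$$\beta'_{mj}(1)\ge\beta_{mu}\pi_{uj}\pi_{mv}\beta_{vj}\gtrsim1.$$
By Taylor's formula, there are $\kappa\gtrsim1$ and $\Delta_0\gtrsim1$ such that
$$\beta_{mj}(1-\Delta)\le-\kappa\Delta\qquad\text{for }0\le\Delta\le\Delta_0.\tag{S.8}$$

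Assume that $\widehat s<1$. Let $\mathbf B_+$ be the entrywise positive part of $\mathbf B(\widehat s)$, and put $\mathbf\Pi_+=(\mathbf I-\mathbf B_+)^{-1}$. In the maximum row sum norm, $\|\mathbf\Pi^{[\widehat s]}\|\le K$ and $\|\mathbf B_+-\mathbf B(\widehat s)\|\le2K\tau$. A Neumann series gives $|\mathbf\Pi_+-\mathbf\Pi^{[\widehat s]}|\lesssim\tau$. It follows that
$$|\mathbf\Pi_+^{[s/\widehat s]}-\mathbf\Pi^{[s]}|\lesssim\tau\qquad\text{for }s\in[\widehat s,1].$$
Proposition 1 applies to $\mathbf B_+$, so $\mathbf I-(\mathbf\Pi_+^{[s/\widehat s]})^{-1}\ge0$. By (S.6), $-\beta_{mj}(s)\lesssim\tau$ throughout $[\widehat s,1]$.

Taking $\Delta=\min(1-\widehat s,\Delta_0)$ in (S.8) yields $\Delta\lesssim\tau$. Thus $\Delta<\Delta_0$, and $1-\widehat s\lesssim\tau$. Together with $\widehat\theta\ge\theta-\tau$, this shows in all cases that $|\widehat\theta-\theta|\lesssim\tau$. Therefore $|\widehat{\mathbf B}_{\widehat\theta}-\mathbf B|\lesssim\tau$, and thresholding at $\sqrt\tau$ recovers $\mathcal G$. This proves statement 2.

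*Step 6: the output.* In a multitree, the interval of each edge has two nodes. Its entry in $\widehat{\mathbf B}_{\widehat\theta}$ is therefore $\widehat R_{mj}^{1/\widehat\theta}\gtrsim1$. So $\widehat{\mathcal G}_0=\widehat{\mathcal G}_1=\mathcal G$, proving statement 3.

If $\mathcal G$ is closed, then $\widehat{\mathcal G}_1=\mathcal G$, and any tested independence is false by causal minimality. If $\mathcal G$ is not closed, then $\widehat{\mathcal G}_0=\mathcal G$, and the tested independence is true by Corollary 1. This proves statement 4. ∎
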